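\documentclass[final,twocolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,cite,url}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A-\arabic{assumption}}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\newcommand{\He}{{\mathsf H}}
\newcommand{\Tr}{{\mathsf T}}
\newcommand{\bh}{{\bf h}}
\newcommand{\wbh}{\widehat{\bf h}}
\newcommand{\wbH}{\widehat{\bf H}}
\newcommand{\bI}{{\bf I}}
\newcommand{\bP}{{\bf P}}
\newcommand{\bQ}{{\bf Q}}
\newcommand{\bR}{{\bf R}}
\newcommand{\bS}{{\bf S}}
\newcommand{\bT}{{\bf T}}
\newcommand{\bU}{{\bf U}}
\newcommand{\bV}{{\bf V}}
\newcommand{\bW}{{\bf W}}
\newcommand{\bw}{{\bf w}}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bXi}{\boldsymbol{\Xi}}
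\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\bPsi}{\boldsymbol{\Psi}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\asto}{\xrightarrow[M,K\to+\infty]{\mathrm{a.s.}}}

\title{Linear Precoding Based on Polynomial Expansion:
A Short Proof of the Deterministic Equivalents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Truncated polynomial expansion (TPE) precoding avoids the matrix inversion of
regularized zero-forcing in massive multiple-input multiple-output (MIMO)
systems. Its design rests on a theorem of M\"uller, Kammoun, Bj\"ornson, and
Debbah, which gives deterministic equivalents for functionals containing two
resolvents and a power allocation matrix. We give a short, self-contained proof
of this theorem under its original assumptions: Rayleigh fading with a common
covariance matrix of bounded norm, Gauss-Markov channel estimates, power weights
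of order $1/K$, and $M$ antennas and $K$ users growing at the same rate.

The interference vector seen by a user is isotropic, so the power allocation can
be replaced by its average. The two resolvents then merge into a divided
difference of one resolvent, whose equivalent we also derive. No two-resolvent
expansion is needed, and no random matrix limit theorem is quoted. The
convergence is obtained uniformly over the users and over bounded sets of
nonnegative parameters, for derivatives of every fixed order. For a fixed TPE
order and bounded coefficients, this yields the asymptotic
signal-to-interference-and-noise ratio (SINR).
\end{abstract}

\begin{IEEEkeywords}
Massive MIMO, linear precoding, polynomial expansion, random matrix theory,
unitary invariance.
\end{IEEEkeywords}

\section{Introduction}

A base station (BS) with $M$ antennas that serves $K$ user terminals (UTs) can
suppress inter-user interference by \emph{regularized zero-forcing (RZF)}
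precoding \cite{Peel}. When $M$ and $K$ are large, the matrix inverse in RZF is
costly. \emph{Truncated polynomial expansion (TPE)}, a technique from multi-user
detection \cite{Moshavi}, substitutes a polynomial of low degree for this
inverse \cite{Zarei,MKBD}. The coefficients can be tuned offline, provided that
the SINR is close to a \emph{deterministic equivalent}, that is, a quantity
determined by the channel statistics.

M\"uller \emph{et al.} established such an equivalent for a single cell with
transmit correlation, imperfect channel state information (CSI), and unequal
powers. Their main theorem \cite[Theorem~5]{MKBD} concerns functionals in which
two resolvents, taken at different parameters, enclose the power allocation. The
proof starts from the one-resolvent equivalent of \cite{Hachem08} and splits the
interference functional into four terms. These depend on a weighted
two-resolvent trace. Its mean is found by a second, nested expansion that leads
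to a self-consistent equation \cite[Lemma~15]{MKBD}, and its variance is bounded
by reference to \cite{Hachem08}. Montel's theorem and a further argument at the
origin then give the derivatives that enter the SINR.

We are not aware of another proof of this theorem, although several neighboring
problems have been solved. Wagner \emph{et al.} \cite{Wagner} analyze RZF, where
the two parameters coincide, with per-user correlation and an auxiliary system
of equations for the two-resolvent traces. The multi-cell TPE precoder of
\cite{Kammoun} has no power allocation matrix, so one resolvent suffices there.
The precoders of \cite{Sifaou,Benzin} are different ones, with per-UT
coefficients. Closest in method is the recent work of Stark and D\"ornemann
\cite[Section~3]{Stark}. They consider two resolvents separated by the population
covariance matrix, replace that matrix by the sample covariance matrix, and take
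a divided difference. Their replacement step rests on averaging bounds for
leave-one-out quadratic forms. It allows non-Gaussian data, but concerns
deterministic test matrices and involves no power allocation.

In this paper, we prove the theorem of \cite{MKBD} under its original
Assumptions~\ref{ass:channel}--\ref{ass:regime}, recalled below. The proof rests
on two observations. First, mixing the channel estimates of the interfering UTs
by a unitary matrix changes neither their distribution nor the resolvent. The
vector of interference amplitudes is therefore isotropic, and the law of large
numbers replaces the power weights by their average. Second, with equal weights
the random functional is an exact divided difference, and so is its claimed
equivalent. What is left is a statement about one resolvent. Thus the four-term
splitting, the nested expansion, and the variance bound all disappear. We prove
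the one-resolvent statement too, so the only probabilistic estimates used are
Chernoff and union bounds.

The individual tools are known. Unitary invariance has been used to analyze
precoders in, for example, \cite{Wu}. Divided differences of resolvents are
classical and appear in \cite{Stark}, and differentiating a convergent resolvent
functional is the ``derivative trick'' of \cite{Dobriban}, also used in
\cite{MKBD}. The one-resolvent equation goes back to \cite{MP}, and we derive it
by the row-and-column argument associated with Girko \cite{Girko}; see also
\cite{HLN}. Our contribution is the reduction of the theorem of \cite{MKBD} to
these tools.

\subsection{Notation}

Vectors and matrices are written in boldface. The symbols $(\cdot)^\Tr$,
$(\cdot)^\He$, and $(\cdot)^*$ stand for transposition, conjugate transposition,
and conjugation. The Euclidean or Frobenius norm is $\|\cdot\|$, the spectral
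norm is $\|\cdot\|_2$, and ${\bf e}_i$ is the $i$th coordinate vector. We write
$f^{(\ell,m)}=\partial_t^\ell\partial_u^m f$ and
\begin{equation*}
\Delta f(t,u)=\frac{f(t)-f(u)}{u-t},\qquad t\neq u.
\end{equation*}
Limits are taken as $M\to\infty$ with $K=K(M)$, and ``bounded'' means bounded
uniformly in $M$ and in all indices. For quantities with an index $j$, such as a
UT or an antenna, $a_j\asymp b_j$ means that $\max_j|a_j-b_j|\to0$ almost surely
(a.s.). Among a.s.\ bounded quantities, this relation is preserved by sums,
products, averages, and reciprocals of numbers that are at least $1$.

\section{System Model}

We use the model of \cite{MKBD} and keep the numbering of its assumptions.

\subsection{Transmission Model}

The BS sends $\bx\in\C^M$, and UT $k\in\{1,\ldots,K\}$ observes
$\bh_k^\He\bx+n_k$, where $n_k\sim\mathcal{CN}(0,\sigma^2)$ and $\sigma^2>0$ is
fixed.

\begin{assumption}\label{ass:channel}
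The channels are $\bh_k=\bPhi^{\frac12}{\bf z}_k$, with independent
${\bf z}_k\sim\mathcal{CN}({\bf 0},\bI_M)$. The matrix $\bPhi$ is deterministic
and nonnegative definite, and $\|\bPhi\|_2$ is bounded.
\end{assumption}

\begin{assumption}\label{ass:linear}
The signal is $\bx=\sum_k{\bf g}_ks_k$, with independent symbols
$s_k\sim\mathcal{CN}(0,1)$ and a precoding matrix
${\bf G}=[{\bf g}_1\,\ldots\,{\bf g}_K]$.
\end{assumption}

The performance of UT $k$ is measured by
\begin{equation*}
{\rm SINR}_k=\frac{|\bh_k^\He{\bf g}_k|^2}
{\sum_{n\neq k}|\bh_k^\He{\bf g}_n|^2+\sigma^2}.
\end{equation*}

\subsection{Model of Imperfect Channel Information at Transmitter}

\begin{assumption}\label{ass:csi}
For some $\tau\in[0,1]$, the BS knows
\begin{equation*}
\wbh_k=\bPhi^{\frac12}\big(\sqrt{1-\tau^2}\,{\bf z}_k+\tau{\bf v}_k\big),
\end{equation*}
where the ${\bf v}_k\sim\mathcal{CN}({\bf 0},\bI_M)$ are independent of each
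other and of the ${\bf z}_k$.
\end{assumption}

Both ${\bf H}=[\bh_1\,\ldots\,\bh_K]$ and $\wbH=[\wbh_1\,\ldots\,\wbh_K]$ thus
have independent $\mathcal{CN}({\bf 0},\bPhi)$ columns. For $t\geq0$, let
\begin{equation*}
\bS=\frac1K\wbH\wbH^\He,\qquad \bQ(t)=(\bI_M+t\bS)^{-1}.
\end{equation*}

\section{Linear Precoding}

The TPE precoder of fixed order $J$, with coefficients
$\bw=[w_0\,\ldots\,w_{J-1}]^\Tr$, is
\begin{equation*}
{\bf G}=\sum_{\ell=0}^{J-1}w_\ell\,\bS^\ell\frac{\wbH}{\sqrt K}\bP^{\frac12}.
\end{equation*}

\begin{assumption}\label{ass:power}
The matrix $\bP={\rm diag}(p_1,\ldots,p_K)$ is deterministic, the $p_k$ are
positive, and $\max_kp_k=\mathcal O(1/K)$.
\end{assumption}

\begin{assumption}\label{ass:regime}
The dimensions grow so that $0<\liminf K/M\leq\limsup K/M<\infty$.
\end{assumption}

Inserting the precoder in the SINR and in the transmit power gives
\begin{equation}\label{eq:sinr}
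{\rm SINR}_k=\frac{\bw^\Tr{\bf A}_k\bw^*}{\bw^\Tr{\bf B}_k\bw^*+\sigma^2},
\quad \tr({\bf G}{\bf G}^\He)=\bw^\Tr{\bf C}\bw^*,
\end{equation}
where, for $0\leq\ell,m\leq J-1$,
\begin{align*}
[{\bf A}_k]_{\ell,m}&=\frac{p_k}{K}\bh_k^\He\bS^\ell\wbh_k\wbh_k^\He\bS^m\bh_k,\\
[{\bf B}_k]_{\ell,m}&=\frac1K\bh_k^\He\bS^\ell\wbH\bP\wbH^\He\bS^m\bh_k
-[{\bf A}_k]_{\ell,m},\\
[{\bf C}]_{\ell,m}&=\frac1K\tr\big(\bS^\ell\wbH\bP\wbH^\He\bS^m\big).
\end{align*}

\section{Analysis and Optimization of TPE Precoding}

Following \cite{MKBD}, we study the generating functions\footnote{The
definition of $Z_{k,M}$ in \cite{MKBD} has two misprints, a missing conjugate
transpose and an identity matrix of the wrong size. We use the form that appears
in the proof given there.}
\begin{align*}
X_{k,M}(t,u)&=\frac1{K^2}\bh_k^\He\bQ(t)\wbh_k\wbh_k^\He\bQ(u)\bh_k,\\
Z_{k,M}(t,u)&=\frac1K\bh_k^\He\bQ(t)\wbH\bP\wbH^\He\bQ(u)\bh_k,\\
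Y_M(t,u)&=\frac1K\tr\big(\bQ(t)\wbH\bP\wbH^\He\bQ(u)\big).
\end{align*}
To state their equivalents, let $\delta(t)$ be the nonnegative solution of
\begin{equation}\label{eq:delta}
\delta(t)=\frac1K\tr\big(\bPhi\bT(t)\big),\quad
\bT(t)=\Big(\bI_M+\frac{t\bPhi}{1+t\delta(t)}\Big)^{-1}.
\end{equation}
With $D=(1+t\delta(t))(1+u\delta(u))$ and
$\Gamma=\frac1K\tr(\bPhi\bT(u)\bPhi\bT(t))$, define
\begin{align*}
\overline X_M(t,u)&=\frac{(1-\tau^2)\delta(t)\delta(u)}{D},\qquad
\beta_M(t,u)=\frac{\Gamma}{D-tu\Gamma},\\
\overline b_M(t,u)&=\Big(\tau^2+\frac{1-\tau^2}{D}\Big)\beta_M(t,u),\\
c(t,u)&=\frac{1+tu\beta_M(t,u)}{D}\,\frac1K\tr\big(\bPhi\bT(u)\bT(t)\big).
\end{align*}
Lemma~\ref{lem:det} in Appendix~\ref{app:lemmas} shows that all these functions
are well defined and smooth for $t,u\geq0$.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{ass:channel}--\ref{ass:regime} hold, and let $E_{k,M}$ be
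any of the three functions
\begin{gather*}
X_{k,M}-\overline X_M,\qquad Y_M-\tr(\bP)\,c,\\
Z_{k,M}-Kp_kX_{k,M}-\tr(\bP)\,\overline b_M.
\end{gather*}
Then, for every $L>0$ and all integers $\ell,m\geq0$,
\begin{equation*}
\max_{1\leq k\leq K}\ \sup_{0\leq t,u\leq L}
\big|E_{k,M}^{(\ell,m)}(t,u)\big|\asto0.
\end{equation*}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

The case $\ell=m=0$ contains \cite[Theorem~5]{MKBD}, and the case $t=u=0$
contains \cite[Corollary~6]{MKBD}. The assertion about $Y_M$ gives the
convergence statements of \cite[Theorem~8]{MKBD}.

For the SINR, only the Taylor coefficients of two functions of one variable are
needed. Let
\begin{equation*}
\mu(t)=\frac{\delta(t)}{1+t\delta(t)},
\end{equation*}
and let $\delta_n$ and $\mu_n$ be the coefficients of $(-t)^n$ in the expansions
of $\delta$ and $\mu$ at $t=0$. In particular, $\delta_0=\frac1K\tr(\bPhi)$.

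\begin{corollary}\label{cor:sinr}
Let Assumptions~\ref{ass:channel}--\ref{ass:regime} hold and fix $J$. Define
$J\times J$ matrices by
\begin{align*}
[\widetilde{\bf A}]_{\ell,m}&=(1-\tau^2)\mu_\ell\mu_m,\qquad
[\widetilde{\bf C}]_{\ell,m}=\mu_{\ell+m},\\
[\widetilde{\bf B}]_{\ell,m}&=\tau^2\delta_{\ell+m+1}
+(1-\tau^2)(\mu_{\ell+m+1}-\mu_\ell\mu_m).
\end{align*}
Then, entry by entry, ${\bf A}_k\asymp Kp_k\widetilde{\bf A}$,
${\bf B}_k\asymp\tr(\bP)\widetilde{\bf B}$, and
${\bf C}\asymp\tr(\bP)\widetilde{\bf C}$. For every bounded deterministic
sequence of coefficient vectors $\bw$,
\begin{equation*}
{\rm SINR}_k\asymp\gamma_k=
\frac{Kp_k\,\bw^\He\widetilde{\bf A}\bw}
{\tr(\bP)\,\bw^\He\widetilde{\bf B}\bw+\sigma^2}.
\end{equation*}
\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{app:cor}.
\end{IEEEproof}

These are the matrices of \cite[Corollary~7 and Theorem~8]{MKBD}, where they are
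evaluated by bivariate Leibniz formulas. Similar Hankel forms arise for the
precoders of \cite{Kammoun,Benzin}.

\subsection{Optimization of the Polynomial Coefficients}

For completeness, we also recover \cite[Theorem~9]{MKBD}. As in
\cite[Section~II-B]{Benzin}, the numerator has rank at most one, so no
eigenvalue problem has to be solved. Let $P>0$ be the power budget, and put
$\bmu=[\mu_0\,\ldots\,\mu_{J-1}]^\Tr$ and
$\bPsi=\widetilde{\bf B}+\frac{\sigma^2}{P}\widetilde{\bf C}$.

\begin{corollary}\label{cor:opt}
Suppose that $\bPsi$ is positive definite and that
$\alpha=\bmu^\Tr\bPsi^{-1}\widetilde{\bf C}\bPsi^{-1}\bmu>0$, as the formula in
\cite{MKBD} implicitly requires. Subject to
$\tr(\bP)\bw^\He\widetilde{\bf C}\bw=P$, every $\gamma_k$ is maximized by
\begin{equation*}
\bw_{\rm opt}=\sqrt{\frac{P}{\alpha\tr(\bP)}}\;\bPsi^{-1}\bmu .
\end{equation*}
The maximum is $Kp_k\lambda_{\max}/\tr(\bP)$, where
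$\lambda_{\max}=(1-\tau^2)\bmu^\Tr\bPsi^{-1}\bmu$ is the largest eigenvalue of
$\bPsi^{-\frac12}\widetilde{\bf A}\bPsi^{-\frac12}$.
\end{corollary}
\begin{IEEEproof}
We have $\widetilde{\bf A}=(1-\tau^2)\bmu\bmu^\Tr$, which gives the eigenvalue.
Under the constraint, the denominator of $\gamma_k$ is
$\tr(\bP)\bw^\He\bPsi\bw$. By the Cauchy-Schwarz inequality,
$|\bmu^\Tr\bw|^2\leq(\bmu^\Tr\bPsi^{-1}\bmu)(\bw^\He\bPsi\bw)$, with equality at
the feasible point $\bw_{\rm opt}$.
\end{IEEEproof}

\section{Conclusion}

The deterministic equivalents behind TPE precoding follow from a single
resolvent. Isotropy removes the power allocation, and a divided difference
removes the second resolvent. The isotropy step uses that the estimates are
Gaussian with a common covariance matrix, as assumed in \cite{MKBD}. It does not
apply to the per-user correlation models of \cite{Wagner,Kammoun}.

\appendices

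\section{Useful Lemmas}\label{app:lemmas}

\begin{lemma}[Removal of one column]\label{lem:column}
Let ${\bf a}$ be the $j$th column of a matrix $\bV$, and let $t\geq0$. Put
$\bR=(\bI+\frac tK\bV\bV^\He)^{-1}$, define $\bR_j$ in the same way with
${\bf a}$ deleted from $\bV$, and let $\kappa=\frac tK{\bf a}^\He\bR_j{\bf a}$.
Then
\begin{gather}
\bR=\bR_j-\frac tK\frac{\bR_j{\bf a}{\bf a}^\He\bR_j}{1+\kappa},\label{eq:sm}\\
\Big[\Big(\bI+\frac tK\bV^\He\bV\Big)^{-1}\Big]_{j,j}=\frac1{1+\kappa},
\label{eq:diag}
\end{gather}
and $|\tr(\bW\bR_j)-\tr(\bW\bR)|\leq\|\bW\|_2$ for every $\bW$.
\end{lemma}
\begin{IEEEproof}
Equation \eqref{eq:sm} is the Sherman-Morrison formula. The inverse in
\eqref{eq:diag} equals $\bI-\frac tK\bV^\He\bR\bV$, and \eqref{eq:sm} gives
$\frac tK{\bf a}^\He\bR{\bf a}=\kappa/(1+\kappa)$. Finally, $\bR_j-\bR$ has rank
at most one and lies between ${\bf 0}$ and $\bI$.
\end{IEEEproof}

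We call a pair $(\bx,\by)$ of random vectors \emph{isotropic} if
$(\bU\bx,\bU\by)$ has the same law as $(\bx,\by)$ for every unitary $\bU$.

\begin{lemma}[Gaussian and isotropic vectors]\label{lem:prob}
Let $j$ range over $\mathcal O(K)$ indices, and let $\bW_j$ be $N\times N$
matrices with $N=\mathcal O(K)$ and $\|\bW_j\|_2\leq C$ for a constant $C>0$.
\begin{enumerate}
\item If $\bxi_j\sim\mathcal{CN}({\bf 0},\bI_N)$ is independent of $\bW_j$, then
$\frac1K\bxi_j^\He\bW_j\bxi_j\asymp\frac1K\tr(\bW_j)$.
\item If $N\geq K/2$, the $\bW_j$ are deterministic, and the pairs
$(\bx_j,\by_j)$ are isotropic with a.s.\ bounded norms, then
$\bx_j^\He\bW_j\by_j\asymp\frac1N\tr(\bW_j)\,\bx_j^\He\by_j$.
\item The norms $\|{\bf H}\|_2/\sqrt K$ and $\|\wbH\|_2/\sqrt K$ are a.s.\
bounded.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
In each case we bound the probability of failure by a quantity exponentially
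small in $K$, uniformly in $j$. A union bound and the Borel-Cantelli lemma then
finish the proof. We drop the index $j$.

1) Condition on $\bW$. By linearity we may take $\bW$ Hermitian, and then
diagonal with entries $\lambda_i$. The variables $|\xi_i|^2$ are independent,
and $\mathbb E\,e^{s(|\xi_i|^2-1)}=e^{-s}/(1-s)\leq e^{s^2}$ for
$|s|\leq\frac12$. For $\epsilon>0$ and $0<s\leq1/(2C)$, Chernoff's bound gives
\begin{equation*}
\mathbb P\Big(\Big|\sum_i\lambda_i(|\xi_i|^2-1)\Big|>\epsilon K\Big)
\leq2e^{-s\epsilon K+s^2C^2N}.
\end{equation*}
Choose a sufficiently small fixed $s$.

2) Subtracting a multiple of $\bI_N$, we may assume $\tr(\bW)=0$. By
polarization, applied to the four vectors $\bx\pm\by$ and $\bx\pm{\rm i}\by$, we
may assume $\by=\bx$. Given $\bx\neq{\bf 0}$, the direction of $\bx$ is uniform
on the unit sphere, as is that of $\bxi\sim\mathcal{CN}({\bf 0},\bI_N)$. Hence
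\begin{multline*}
\mathbb P\big(|\bx^\He\bW\bx|>\epsilon\|\bx\|^2\big)\\
\leq\mathbb P\big(|\bxi^\He\bW\bxi|>\epsilon K/4\big)
+\mathbb P\big(\|\bxi\|^2<K/4\big).
\end{multline*}
Both terms are exponentially small by the bound in 1), used for $\bW$ and for
$\bI_N$.

3) Each matrix has the form $\bPhi^{\frac12}\bXi$, where $\bXi$ has independent
$\mathcal{CN}(0,1)$ entries. By a volume comparison, the unit sphere of $\C^n$
has a $\frac14$-net of at most $9^{2n}$ points
\cite[Corollary~4.2.13]{Vershynin}. With $\bx$ and $\by$ in such nets,
$\|\bXi\|_2\leq2\max|\bx^\He\bXi\by|$, and each $\bx^\He\bXi\by$ is
$\mathcal{CN}(0,1)$. So
$\mathbb P(\|\bXi\|_2^2>20(M+K))\leq(81e^{-5})^{M+K}$, and $81e^{-5}<1$.
\end{IEEEproof}

A family of smooth functions of nonnegative arguments is called \emph{regular}
if each partial derivative, including that of order zero, is bounded on bounded
sets, uniformly over the family. Regularity is preserved by sums, products,
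averages, and reciprocals of functions that are at least $1$. Let
$\phi_1,\ldots,\phi_M$ be the eigenvalues of $\bPhi$, and put
\begin{align*}
F(t,x)&=\frac{x}{1+tx}-\frac1K\sum_{i=1}^M\frac{\phi_i}{1+tx+t\phi_i},\\
q(t)&=\tau^2\delta(t)+(1-\tau^2)\mu(t).
\end{align*}

\begin{lemma}[The deterministic functions]\label{lem:det}
For $t\geq0$, equation \eqref{eq:delta} has a unique nonnegative solution, and
\begin{equation}\label{eq:stable}
|x-\delta(t)|\leq(1+t\delta_0)^2|F(t,x)|,\qquad 0\leq x\leq\delta_0.
\end{equation}
The families $\overline X_M$, $\overline b_M$, and $c$, indexed by $M$, are
regular. For $t\neq u$,
\begin{equation}\label{eq:divided}
\overline b_M=\Delta q-\overline X_M,\qquad c=\Delta\Big(\frac1K\tr\bT\Big).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Dividing \eqref{eq:delta} by $1+t\delta(t)$ turns it into $F(t,\delta(t))=0$.
Now $F(t,0)\leq0\leq F(t,\delta_0)$ and $\partial_xF\geq(1+tx)^{-2}$ for
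$x\geq0$. So there is a unique root, it lies in $[0,\delta_0]$, and
\eqref{eq:stable} holds.

The family $F$ is regular and $\delta_0$ is bounded. By the implicit function
theorem, $\delta$ is smooth and $\delta'=-\partial_tF/\partial_xF$. Every
derivative of $\delta$ is thus a fixed polynomial in $1/\partial_xF$ and the
partial derivatives of $F$, evaluated at $(t,\delta(t))$. Hence $\delta$ is
regular, and so are the eigenvalues of $\bT$. These eigenvalues show that
$t\bPhi\bT(t)\preceq(1+t\delta(t))\bI_M$. Therefore
$tu\Gamma\leq(1+t\delta(t))u\delta(u)$, and $D-tu\Gamma\geq1$. Regularity of
$\overline X_M$, $\overline b_M$, and $c$ follows.

Finally, $\bT(t)-\bT(u)=\bT(t)(\bT(u)^{-1}-\bT(t)^{-1})\bT(u)$ reads
\begin{equation*}
\Delta\bT=\frac{1+tu\,\Delta\delta}{D}\,\bT(t)\bPhi\bT(u).
\end{equation*}
Applying $\frac1K\tr(\bPhi\,\cdot)$ gives
$D\Delta\delta=(1+tu\Delta\delta)\Gamma$, that is, $\Delta\delta=\beta_M$.
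Applying $\frac1K\tr(\cdot)$ then gives the formula for $c$. The formula for
$\overline b_M$ follows from
$\Delta\mu=(\Delta\delta+\delta(t)\delta(u))/D$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

A unitary change of basis in $\C^M$ preserves the model and all the functions in
the theorem, so we take $\bPhi={\rm diag}(\phi_1,\ldots,\phi_M)$. By
Lemma~\ref{lem:prob}.3, the norms of $\bS$, $\bh_k/\sqrt K$, and
$\wbh_k/\sqrt K$ are a.s.\ bounded. Also $\|\bQ(t)\|_2\leq1$, and $K\|\bP\|_2$
and $M/K$ are bounded. This supplies the boundedness needed below for
calculating with $\asymp$.

\subsection{Deterministic equivalents with one resolvent}

Fix $t\geq0$ and omit it from the notation. Let $d=\frac1K\tr(\bPhi\bQ)$, and
let $\bQ_k$ be the resolvent formed without the column $\wbh_k$. The vectors
$\bh_k$ and $\wbh_k$ are bounded linear images of the standard Gaussian vector
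$[{\bf z}_k^\Tr\ {\bf v}_k^\Tr]^\Tr$, which is independent of $\bQ_k$.
Lemma~\ref{lem:prob}.1 and the trace bound of Lemma~\ref{lem:column} give
\begin{equation}\label{eq:forms}
\begin{gathered}
\frac1K\bh_k^\He\bQ_k\bh_k\asymp\frac1K\wbh_k^\He\bQ_k\wbh_k\asymp d,\\
\frac1K\bh_k^\He\bQ_k\wbh_k\asymp\sqrt{1-\tau^2}\,d.
\end{gathered}
\end{equation}

To identify $d$, let $\widetilde\bQ=(\bI_K+\frac tK\wbH^\He\wbH)^{-1}$. From
\eqref{eq:diag} with $\bV=\wbH$ and \eqref{eq:forms}, we get
$[\widetilde\bQ]_{k,k}\asymp1/(1+td)$. Now exchange rows and columns. The
columns of $\bV=\wbH^\He$ are $\sqrt{\phi_i}\,\bxi_i$ with independent
$\bxi_i\sim\mathcal{CN}({\bf 0},\bI_K)$, so the same two lemmas give
\begin{equation*}
[\bQ]_{i,i}\asymp\frac{1}{1+t\phi_i\frac1K\tr\widetilde\bQ}
\asymp\frac{1+td}{1+td+t\phi_i}.
\end{equation*}
Multiplying by $\phi_i/(K(1+td))$ and summing over $i$ yields $F(t,d)\asymp0$.
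Since $0\leq d\leq\delta_0$, \eqref{eq:stable} shows that $d\asymp\delta$. In
turn, $[\bQ]_{i,i}\asymp[\bT]_{i,i}$.

Finally, insert \eqref{eq:forms} in \eqref{eq:sm} and use
$t\delta^2/(1+t\delta)=\delta-\mu$. Altogether,
\begin{equation}\label{eq:one}
\begin{gathered}
\frac1K\bh_k^\He\bQ\wbh_k\asymp\sqrt{1-\tau^2}\,\mu,\qquad
\frac1K\bh_k^\He\bQ\bh_k\asymp q,\\
\frac1K\tr\bQ\asymp\frac1K\tr\bT.
\end{gathered}
\end{equation}
The first relation, used at $t$ and at $u$, already proves that
$X_{k,M}(t,u)\asymp\overline X_M(t,u)$.

\subsection{Deterministic equivalents for $Z_{k,M}$ and $Y_M$}

Fix $t,u\geq0$ with $t\neq u$. The resolvent identity is
\begin{equation}\label{eq:resolvent}
\bQ(t)\bS\bQ(u)=\Delta\bQ(t,u).
\end{equation}
Let $\wbH_k$ be $\wbH$ without column $k$, and let $\bP_k$ be $\bP$ without row
and column $k$. Define the interference vector
\begin{equation*}
{\bf r}_k(t)=\frac1K\wbH_k^\He\bQ(t)\bh_k\in\C^{K-1}.
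\end{equation*}
Replace $\wbH_k$ by $\wbH_k\bU^\He$, where $\bU$ is unitary. This preserves the
joint law of $(\wbH_k,\wbh_k,\bh_k)$ and leaves $\bS$ unchanged, while it
multiplies both ${\bf r}_k(t)$ and ${\bf r}_k(u)$ by $\bU$. The pair
$({\bf r}_k(t),{\bf r}_k(u))$ is therefore isotropic. Since
$\tr(K\bP_k)/(K-1)=\tr(\bP)+\mathcal O(1/K)$, Lemma~\ref{lem:prob}.2,
\eqref{eq:resolvent}, and \eqref{eq:one} give
\begin{align*}
Z_{k,M}-Kp_kX_{k,M}
&={\bf r}_k(t)^\He(K\bP_k)\,{\bf r}_k(u)\\
&\asymp\tr(\bP)\,{\bf r}_k(t)^\He{\bf r}_k(u)\\
&=\tr(\bP)\Big(\frac1K\bh_k^\He(\Delta\bQ)\bh_k-X_{k,M}\Big)\\
&\asymp\tr(\bP)\big(\Delta q-\overline X_M\big).
\end{align*}
By \eqref{eq:divided}, the last expression is $\tr(\bP)\,\overline b_M$.

For $Y_M$, put ${\bf f}_i(t)=\wbH^\He\bQ(t){\bf e}_i/\sqrt K\in\C^K$. Replacing
$\wbH$ by $\wbH\bU^\He$ shows that $({\bf f}_i(t),{\bf f}_i(u))$ is isotropic.
The same steps give
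\begin{align*}
Y_M&=\frac1K\sum_{i=1}^M{\bf f}_i(t)^\He(K\bP)\,{\bf f}_i(u)\\
&\asymp\tr(\bP)\,\frac1K\tr(\Delta\bQ)\asymp\tr(\bP)\,c.
\end{align*}

\subsection{Uniformity and derivatives}

We have shown that, on one event of probability one,
$\max_k|E_{k,M}(t,u)|\to0$ for all nonnegative rationals $t\neq u$, and that the
norms listed at the start of this appendix are bounded. Fix an outcome in this
event. The $\ell$th derivative of $\bQ(t)$ is
$(-1)^\ell\ell!\,\bS^\ell\bQ(t)^{\ell+1}$, whose norm is at most
$\ell!\,\|\bS\|_2^\ell$. Together with Lemma~\ref{lem:det}, this shows that the
family $E_{k,M}$, indexed by $k$ and $M$, is regular.

In particular, these functions have a common Lipschitz constant on $[0,L]^2$.
Convergence on a dense subset therefore implies uniform convergence, which is
the case $\ell=m=0$. For a smooth $f$ on $[0,L]$ and $0<\eta\leq L/2$, Taylor's
formula with a step $\eta$ to the left or to the right gives
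\begin{equation*}
\sup|f'|\leq\frac2\eta\sup|f|+\frac\eta2\sup|f''|.
\end{equation*}
Apply this to $E_{k,M}^{(\ell,m)}$ in either variable, let $M\to\infty$, and
then let $\eta\to0$. Uniform convergence to zero thus passes from each partial
derivative to the next, and induction on $\ell+m$ completes the
proof.\hfill$\blacksquare$

\section{Proof of Corollary~\ref{cor:sinr}}\label{app:cor}

The $(\ell,m)$ entries of ${\bf A}_k$, ${\bf B}_k$, and ${\bf C}$ are the Taylor
coefficients of $(-t)^\ell(-u)^m$ in $Kp_kX_{k,M}$, $Z_{k,M}-Kp_kX_{k,M}$, and
$Y_M$, respectively. By Theorem~\ref{th:main} at $t=u=0$, it suffices to find
the same coefficients in $\overline X_M$, $\overline b_M$, and $c$.

If $f$ has the Taylor series $\sum_nf_n(-t)^n$, then $\Delta f$ has the Taylor
series $\sum_{\ell,m}f_{\ell+m+1}(-t)^\ell(-u)^m$. Moreover,
$\overline X_M=(1-\tau^2)\mu(t)\mu(u)$, and \eqref{eq:delta} gives
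$\frac1K\tr\bT=\frac MK-t\mu(t)$. The entries of $\widetilde{\bf A}$,
$\widetilde{\bf B}$, and $\widetilde{\bf C}$ can now be read from
\eqref{eq:divided}.

These matrices are real, symmetric, and bounded. For bounded $\bw$, the
numerator and denominator in \eqref{eq:sinr} thus differ from those of
$\gamma_k$ by terms that vanish a.s., uniformly in $k$. The denominator in
\eqref{eq:sinr} is at least $\sigma^2$, so
${\rm SINR}_k\asymp\gamma_k$.\hfill$\blacksquare$

\end{document}
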